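# Koopman-based learning at a fixed sampling period: $2m+3$ constant inputs determine a generic smooth control-affine system with at least two states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-based controller designs such as SafEDMD learn a control-affine plant with $m$ inputs from snapshots taken under $m+1$ constant inputs. Their error bounds vanish only as the sampling period tends to zero. We ask how many constant inputs are needed when the sampling period is fixed and arbitrary, the data region is bounded and need not be invariant, and the plant is only known to be smooth with an equilibrium at the origin. In every state dimension $n\ge2$, we prove that $2m+3$ constant inputs of small, plant-dependent amplitude determine a generic plant on a given compact convex neighborhood of the origin inside the data region. The reconstruction is Lipschitz stable in sufficiently high smoothness norms. For $n\ge m+2$, there is an open set of plants for which no $2m+2$ inputs in general position suffice. In particular, generic identification of single-input plants with $n\ge3$ takes exactly five constant inputs. For generic plants, $d$ snapshots with Gaussian noise then yield proportional error bounds of order $d^{-\beta}$ in probability for every $\beta<1/2$, with non-explicit constants and no discretization floor.

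## 1 Introduction

Extended dynamic mode decomposition (EDMD) approximates the Koopman operator of a nonlinear system from pairs of states and their successors (Williams et al., 2015). For a control-affine system with $m$ inputs, the Koopman generator is affine in the input. Hence, $m+1$ experiments with constant inputs determine it, provided that state derivatives are measured. This observation underlies bilinear surrogate models (Peitz et al., 2020) and the associated feedback designs with stability guarantees (Strässer et al., 2025a). See Strässer et al. (2025b) for an overview.

Derivative measurements are rarely available. SafEDMD (Strässer et al., 2024) therefore runs the same $m+1$ experiments, but records only snapshots with a sampling period $\Delta t$. The Koopman operator is not affine in the input, and the resulting error constants are of order $1/\sqrt{\delta d}+\Delta t^2$ for $d$ samples and confidence $1-\delta$, apart from a projection error. The second term does not decrease with more data. It is natural to ask whether a better estimator can remove it or whether further experiments are necessary, and if so, how many.

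Earlier identification results address different settings. Methods based on the logarithm of the Koopman operator require fast sampling (Mauroy and Gonçalves, 2020), or an invariant subspace together with a Nyquist-type condition (Zeng et al., 2022). Other approaches use several observation times (Meng et al., 2024; Cho and Sowers, 2026). For analytic models with $r$ unknown parameters, $2r+1$ experiments suffice (Sontag, 2002), and sufficient input classes for bilinear systems are given by Sontag et al. (2009). Parameter counting does not apply when the unknowns are arbitrary smooth functions. In tomography, for instance, finitely many projections never determine a smooth density (Smith et al., 1977).

In this work, we show that finitely many constant inputs generically suffice, and that their number depends neither on the state dimension nor on the sampling period. The contributions are as follows.

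1. For $n\ge2$ and every fixed $\Delta t>0$, a generic smooth plant is uniquely and stably determined, on a given compact convex part of the data region, by $2m+3$ explicit constant inputs. Only their amplitude depends on the plant.
2. For $n\ge m+2$, no $2m+2$ inputs in general position suffice on an open set of plants. For $m=1$, general position is no restriction.
3. For generic plants, noisy snapshots yield proportional error bounds that tend to zero at fixed $\Delta t$, and closed-loop guarantees that hold with probability tending to one.
4. For the inverted pendulum, the experiments of SafEDMD do not reveal the sign of the input vector at the origin unless prior bounds on the plant are imposed.

The proof draws on several known ideas. Commutation of the generator with the transition operator was used for estimation by Hansen and Scheinkman (1995). The vector fields that we attach to the sampled system are those of discrete-time controllability theory (Jakubczyk and Sontag, 1990). We steer along them by the approachability strategy of Blackwell (1956). The use of contractions to control high derivatives goes back to Sternberg (1957) and Kopell (1970).

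Section 2 introduces the setting. Section 3 contains the identification results, which Section 4 applies to controller design. Section 5 treats the inverted pendulum, and Section 6 concludes. The main theorems are proved in the appendices.

## 2 The Koopman operator and the information contained in snapshot data

We first describe what constant-input experiments can reveal, and then derive linear relations between this information and the plant.

### 2.1 Koopman representation under constant inputs

We consider unknown systems
$$\dot x=f(x)+\sum_{l=1}^m g_l(x)u_l,\qquad f(0)=0,\qquad x\in\mathbb R^n,\quad n\ge2, \tag{1}$$
and call $q=[f\ g_1\ \cdots\ g_m]$ the *plant*. For any field $Y$ of $n\times(m+1)$ matrices, we write $Y_u=Y[1\ u^\top]^\top$. Thus, $q_u$ is the right-hand side of (1), and we denote its flow by $\phi^u_t$. The following objects are arbitrary but fixed:

- a sampling period $\Delta t>0$;
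- a bounded, open, connected data region $\Omega\subset\mathbb R^n$;
- a compact convex set $\mathbb X\subset\Omega$ with $0\in\operatorname{int}\mathbb X$;
- a compact convex input set $\mathbb U\subset\mathbb R^m$ with $0\in\operatorname{int}\mathbb U$.

Let $\mathcal P$ be the set of $C^\infty$ plants whose solutions from $\overline\Omega$ exist on $[0,\Delta t]$ for all constant inputs in $\mathbb U$. We use the topology of locally uniform convergence of all derivatives. Then $\mathcal P$ is an open subset of a Fréchet space, so residual subsets are dense. Trajectories may leave $\Omega$.

With $F_u=\phi^u_{\Delta t}$, the Koopman operator and its generator are
$$(\mathcal K^u_{\Delta t}\varphi)(x)=\varphi(F_u(x)),\qquad \mathcal L^u\varphi=D\varphi\,q_u .$$
Knowing $\mathcal K^u_{\Delta t}\varphi$ on $\Omega$ for all observables $\varphi$ is equivalent to knowing $F_u|_\Omega$. No dictionary and no number of snapshots from $\Omega$ can reveal more about the experiment with input $u$.

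**Definition 2.1.** For a finite set $S\subset\mathbb U$ and $q,\tilde q\in\mathcal P$, let
$$\operatorname{dist}_r(q,\tilde q)=\max_{u\in S}\|F_u-\tilde F_u\|_{C^r(\Omega)} .$$
The set $S$ *stably determines* $q$ if there are an integer $s\ge1$ and $C,\eta>0$ such that
$$\|q-\tilde q\|_{C^s(\mathbb X)}\le C\operatorname{dist}_{s+1}(q,\tilde q) \tag{2}$$
for every $\tilde q\in\mathcal P$ with $\operatorname{dist}_{s+1}(q,\tilde q)\le\eta$.

In particular, every plant with the same Koopman operators for $u\in S$ then coincides with $q$ on $\mathbb X$. The competitor $\tilde q$ need not be generic, close to $q$, or subject to any prior bound.

### 2.2 Sampled-data consistency relations

We write $h^*Y=(Dh)^{-1}\,Y\circ h$ for the pullback, $[W,Y]=DY\,W-DW\,Y$ for the Lie bracket, and $[a:b]=\mathbb Z\cap[a,b]$. Inputs $u^i$ are *in general position* if any $m+1$ of them are affinely independent. We abbreviate $F_i=F_{u^i}$ and $Y_i=Y_{u^i}$.

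The data determine the maps
$$h_{ij}=F_j^{-1}\circ F_i$$
at all $x\in\Omega$ with $F_i(x)\in F_j(\Omega)$. For inputs in general position and a set $J$ of $m+1$ indices, let $c^J_{ij}$ be the barycentric coordinates of $u^i$ with respect to $(u^j)_{j\in J}$. A vector field is invariant under its own flow, so $F_i^*q_i=q_i$. Together with $q_i=\sum_{j\in J}c^J_{ij}q_j$ and $F_i^*=h_{ij}^*F_j^*$, this shows that $Y=q$ solves
$$Y_i=\sum_{j\in J}c^J_{ij}\,h_{ij}^*Y_j . \tag{3}$$
These relations are linear in $Y$ and exact for every $\Delta t$. They involve only values of $Y$ in $\Omega$. The scale is fixed by Liouville's formula at the equilibrium,
$$\operatorname{div}f(0)=\Delta t^{-1}\log\det DF_0(0), \tag{4}$$
where $F_0$ belongs to the zero input.

## 3 Identification of nonlinear systems from $2m+3$ constant inputs

For $\varepsilon>0$, let $S_\varepsilon$ consist of the $2m+3$ inputs
$$u^i=(\varepsilon i,\ \varepsilon^3i^2,\ \dots,\ \varepsilon^3i^m)^\top,\qquad i\in[-m-1:m+1]. \tag{5}$$
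They are in general position by the Vandermonde determinant. For $m=1$, they are $0,\pm\varepsilon,\pm2\varepsilon$. We only consider $\varepsilon$ with $S_\varepsilon\subset\mathbb U$. The following is our main result.

**Theorem 3.1.** *Let $n\ge2$, $m\ge1$, and $\Delta t>0$.*

*(i) Every plant in an open and dense subset of $\mathcal P$ is stably determined by $S_\varepsilon$ for some $\varepsilon>0$.*

*(ii) For every plant $q$ in a residual subset of $\mathcal P$, there is $\varepsilon_0>0$ such that $S_\varepsilon$ stably determines $q$ for all rational $\varepsilon\in(0,\varepsilon_0)$.*

**PROOF** (Sketch). We regard (3) as a game. We offer two sets $I,J$ of $m+1$ indices, and an opponent moves $x$ to $h_{ij}(x)$ for some $i\in I$, $j\in J$. The value $Y(x)$ is a linear combination of the values of $Y$ at the possible outcomes. With $2m+3$ inputs, we can force every outcome of a long game to contract a prescribed tangent vector. Differentiating sufficiently often then shows that the solutions of (3) form a finite-dimensional space on $\mathbb X$. A localized perturbation of the plant removes all solutions except the multiples of $q$. The complete proof is in Appendices A and B. $\square$

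The number $2m+3$ has a simple interpretation. A snapshot links the $m+1$ unknown vector fields at the initial state to the $m+1$ unknown vector fields at the successor, which may lie outside $\Omega$. Each input contributes one vector equation, so $2m+3$ is the first number for which the equations are overdetermined. The next theorem shows that the last input cannot be dropped.

**Theorem 3.2.** *Let $n\ge m+2$, $\Delta t>0$, and $x^*\in\mathbb X\setminus\{0\}$. There is a nonempty open set $\mathcal O\subset\mathcal P$ with the following property. For every $q\in\mathcal O$ and every set $S\subset\mathbb U$ of $2m+2$ inputs in general position, there are plants $\tilde q\in\mathcal P$ arbitrarily close to $q$ such that*
$$\tilde F_u=F_u\ \text{on }\Omega\ \text{for all }u\in S,\qquad \tilde q(x^*)\ne q(x^*).$$

**PROOF** (Sketch). We perturb the plant near $x^*$ and split $S$ into two halves. The snapshots of either half can be repaired by changes of coordinates, at the price of new discrepancies in the other half. Alternating the repairs moves all discrepancies out of $\Omega$ in finitely many steps. See Appendix C. $\square$

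For $m=1$, any distinct inputs are in general position. Hence, for $n\ge3$, five is the least number of constant inputs that identifies a dense set of single-input plants, even if the inputs may be chosen with knowledge of the plant.

Stability allows us to pass to finite, noisy data.

> **Algorithm 1** (Learning the plant at a fixed sampling period)
>
> **Input:** $d$ snapshots for each $u\in S$, and integers $s$ and $r>s+1$.
>
> 1. Estimate the derivatives of each $F_u$ up to order $s+1$ on $\overline\Omega$ by local polynomial regression tuned to smoothness $r$.
> 2. Choose $\hat q\in\mathcal P$ whose sampled maps minimize the uniform distance to these estimates up to $1/d$.
>
> **Output:** the surrogate $\hat q$ and its generators $\hat{\mathcal L}^u\varphi=D\varphi\,\hat q_u$.

**Corollary 3.3.** *Suppose that $S$ stably determines $q$, with $s$ as in (2). For each $u\in S$, let the initial states be i.i.d. and uniform on a bounded open neighborhood of $\overline\Omega$ on whose closure $F_u$ exists. Let the successors be observed with i.i.d. centered Gaussian noise. Then, for every $\beta<1/2$ and all sufficiently large $r$, Algorithm 1 satisfies*
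$$\|q_u(x)-\hat q_u(x)\|\le c_d\,(\|x\|+\|u\|)\qquad\text{for all }x\in\mathbb X,\ u\in\mathbb R^m, \tag{6}$$
*where $c_d=\mathcal O(d^{-\beta})$ in probability.*

**PROOF.** By Stone (1982), the derivatives of order $l<r$ of an $r$-smooth regression function are estimated at the rate $(\log d/d)^{(r-l)/(2r+n)}$ in probability, uniformly on compact subsets of the open sampling region. For $l\le s+1$ and large $r$, this is $\mathcal O(d^{-\beta})$. Since $q$ competes in Step 2, the triangle inequality gives $\operatorname{dist}_{s+1}(q,\hat q)=\mathcal O(d^{-\beta})$ in probability. Now (2), the convexity of $\mathbb X$, and $f(0)=\hat f(0)=0$ imply (6). $\square$

Like the bounds of SafEDMD, (6) vanishes at $(x,u)=0$. It gives a proportional bound on $\mathcal L^u\Phi-\hat{\mathcal L}^u\Phi$ for every $C^1$ dictionary $\Phi$, and $c_d$ tends to zero without reducing $\Delta t$.

**Remark 3.4.** These results concern the information in the data. The numbers $\varepsilon_0$, $s$, $C$, and $\eta$ depend on the plant and are not explicit. Our proof gives $s$ of order $\varepsilon^{-2}$, and we do not claim that Step 2 can be carried out efficiently.

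## 4 Data-driven controller design with closed-loop guarantees

Let $V\in C^1(\mathbb X)$, let $\mu:\mathbb X\to\mathbb R^m$ be Lipschitz, and suppose that $\mathcal X=\{x\in\mathbb X\mid V(x)\le1\}$ lies in $\operatorname{int}\mathbb X$. For $\alpha,L>0$, we call $(V,\mu)$ an *$(\alpha,L)$-certificate* for $q$ if, on $\mathcal X$,
$$L^{-1}\|x\|^2\le V(x)\le L\|x\|^2,\qquad \|DV(x)\|,\ \|\mu(x)\|\le L\|x\|,$$
$$DV(x)\,q_{\mu(x)}(x)\le-\alpha\|x\|^2 .$$

**Corollary 4.1.** *Let the assumptions of Corollary 3.3 hold and fix $\alpha,L>0$. With probability tending to one as $d\to\infty$, both of the following hold.*

*(i) For every $(\alpha,L)$-certificate for $\hat q$, the feedback $u=\mu(x)$ exponentially stabilizes (1) for all initial states in $\mathcal X$.*

*(ii) Every $(2\alpha,L)$-certificate for $q$ is an $(\alpha,L)$-certificate for $\hat q$.*

**PROOF.** By (6), the derivatives of $V$ along the two closed loops differ by at most $c_dL(1+L)\|x\|^2$. With probability tending to one, $c_dL(1+L)\le\alpha/2$. This gives (ii). In case (i), the true closed loop satisfies $\dot V\le-\frac{\alpha}{2L}V$ on $\mathcal X$, which implies invariance of $\mathcal X$ and exponential decay. $\square$

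Thus, a design on the surrogate is eventually valid, and it is eventually feasible if the true plant has a certificate with twice the margin. The feedback acts in continuous time and may use inputs much larger than those in (5).

## 5 Example: the inverted pendulum

Without prior bounds on the plant, the inputs $0$ and $1$ used by SafEDMD for $m=1$ can be insufficient even for local stabilization.

**Proposition 5.1.** *Let $m=1$, $1\in\mathbb U$, and $[f\ g]\in\mathcal P$. Suppose that, for some integers $k_\pm>0$, the trajectory $\phi^1_t(0)$ exists and is injective on $[-k_-\Delta t,k_+\Delta t]$, with both endpoints outside $\overline\Omega$. Then there is a smooth $\tilde g$ with $\tilde g(0)=-g(0)$ such that $[f\ \tilde g]$ has the same maps $F_0,F_1$ on $\Omega$. If also $\det(-Df(0))<0$, no $C^1$ static feedback with $\mu(0)=0$ exponentially stabilizes both plants, whether it is applied continuously or by sample-and-hold.*

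**PROOF.** Choose a ball $B$ around $0$ such that the sets $B_k=F_1^k(B)$, $k\in[-k_-:k_+]$, are disjoint and the first and last of them miss $\Omega$. Since $n\ge2$, there is a diffeomorphism $H_0$ supported in $B$ with $H_0(0)=0$ and $DH_0(0)g(0)=-g(0)$. Let $H=F_1^kH_0F_1^{-k}$ on $B_k$ for $-k_-<k\le k_+$, and let $H$ be the identity elsewhere. Then $F_1H=HF_1$ on $\Omega$. Hence, $\tilde g=H^*(f+g)-f$ has the required properties.

With $A=Df(0)$, the linearized closed loops are $A\pm g(0)D\mu(0)$. The determinants of their negatives sum to $2\det(-A)<0$, so they are not both Hurwitz. For a hold period $\tau$, the linearized maps $M_\pm$ satisfy $\det(I-M_+)+\det(I-M_-)=2\det(I-e^{A\tau})\le0$, so they are not both Schur stable. $\square$

Consider the benchmark $\ddot\theta=9.81\sin\theta-0.01\dot\theta+u$ of Strässer et al. (2024), for which $\det(-Df(0))=-9.81$. Along the trajectory through the origin with $u=1$, the energy $E=\dot\theta^2/2+9.81(\cos\theta-1)$ satisfies $dE/d\theta=1-0.01\dot\theta$. This exceeds $0.9$ whenever $E\le1$. Since $\dot\theta^2\ge2E$, we obtain $\theta\to\infty$ in both time directions. Proposition 5.1 therefore applies for every bounded $\Omega$ and every $\Delta t$. This does not contradict the guarantees of SafEDMD, whose constants depend on the plant. It shows that those constants cannot be inferred from the snapshots alone.

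The hypotheses of Proposition 5.1 are open, so they hold in a neighborhood of the pendulum. By Theorem 3.1, five inputs determine every plant in an open and dense subset of this neighborhood. The theorem does not say whether the pendulum itself belongs to that subset.

## 6 Conclusion and outlook

At any fixed sampling period, $2m+3$ small constant inputs stably determine a generic smooth control-affine plant with $n\ge2$ on a given compact convex part of the data region. For $n\ge m+2$, this number is minimal among input sets in general position. For generic plants, the discretization floor can therefore be removed with $m+2$ more experiments than SafEDMD uses, together with a different estimator.

Several questions remain open. The lower bound does not cover $n\le m+1$, or degenerate input sets for $m\ge2$. It would be useful to have a verifiable criterion for structured plants such as mechanical systems. Finally, the linearity of (3) suggests a convex estimator, and additional inputs may give computable constants at moderate smoothness.

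## Appendix A. Proof of Theorem 3.1

We write $T=\Delta t$ and $\phi^i_t=\phi^{u^i}_t$. The notation $a\wedge b\ne0$ means that $a,b$ are linearly independent, and $j^1U(x)=(U(x),DU(x))$.

### A.1 Regular plants

Define vector fields on $\Omega$ by
$$Z_\tau=(DF_{\tau e_1})^{-1}\partial_\tau F_{\tau e_1},\qquad Z=Z_0,\qquad Z'=\partial_\tau Z_\tau|_{\tau=0}.$$
The *lift* of a vector field or map $U$ is $\hat U(x,v)=(U(x),DU(x)v)$. Lifting commutes with brackets, flows, and compositions. A *path* is a finite concatenation of trajectories of $\pm Z$ and $\pm Z'$. A *lifted path* uses their lifts.

We call $q\in\mathcal P$ *regular* if there is $x_0\in\operatorname{int}\mathbb X$ such that:

- **(R1)** The 1-jets at $x_0$ of the iterated brackets of $Z,Z'$ span $\mathbb R^n\times\mathbb R^{n\times n}$.
- **(R2)** Every $x\in\mathbb X$ is joined to $x_0$ by a path in $\Omega$.
- **(R3)** At $x_0$, we have $f\wedge g_1\ne0$ and $f\wedge Z\ne0$. Moreover, $\phi^0_t(x_0)\ne x_0$ for $0<t\le T$.

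We use the theorem of Chow (1939): if the brackets of a family of smooth vector fields span the tangent space throughout a connected open set, any two of its points are joined inside the set by finitely many forward and backward trajectories of the family. By (R1) and $n\ge2$, this applies to $\hat Z,\hat Z'$ on $B\times(\mathbb R^n\setminus\{0\})$ for every ball $B$ in a small neighborhood of $x_0$.

**Lemma A.1.** *The regular plants are open and dense in $\mathcal P$.*

The proof is given in Appendix B.

### A.2 Steering against an opponent

A *strategy* is a finite rooted tree in which every inner node carries two sets $I,J$ of $m+1$ indices and has one child for each $(i,j)\in I\times J$. We associate with each node the map $w=h_{i_rj_r}\circ\dots\circ h_{i_1j_1}$ read along its branch.

The fields $Y_i$, $i\in I$, determine $Y$ linearly. Hence, (3) gives $Y=\sum_{i\in I,j\in J}(h_{ij}^*Y)C_{ij}$ with constant matrices $C_{ij}$. Iterating along a strategy yields
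$$Y=\sum_{w\text{ leaf}}(w^*Y)\,C_w , \tag{7}$$
where the matrices $C_w$ depend only on the strategy and the inputs. This identity holds at $x$ whenever (3) holds at $w(x)$ for all inner nodes $w$.

**Lemma A.2.** *Let $\Gamma$ be a lifted path in $\Omega\times\mathbb R^n$ from $p$ to $p'$, and let $\eta>0$. There is a neighborhood $N$ of $p$ such that, for every sufficiently small $\varepsilon$, some strategy has the following properties:*

- *$\hat w(N)$ lies within distance $\eta$ of $\Gamma$ for every node $w$;*
- *$\hat w(N)$ lies within distance $\eta$ of $p'$ for every leaf $w$.*

*If $\Gamma$ is a single trajectory of $+\hat Z$, only pairs with $i>j$ are used.*

**PROOF.** For fixed $y$, the curve $\tau\mapsto F_{\tau e_1}^{-1}(y)$ solves $dx/d\tau=-Z_\tau(x)$. Also, $u^i=\varepsilon ie_1+\mathcal O(\varepsilon^3)$. Put $\gamma_i=(i,i^2/2)$ and $(a,b)=\gamma_i-\gamma_j$. Taylor expansion gives, locally uniformly,
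$$\hat h_{ij}=\exp(\varepsilon a\hat Z)\circ\exp(\varepsilon^2b\hat Z')+\mathcal O(\varepsilon^3). \tag{8}$$
Along a branch, let $(A_r,B_r)$ be the sum of the first $r$ increments $(a,b)$, and let $p_r$ be the lifted position after $r$ moves. It suffices to follow one arc of duration $t$ with error $\mathcal O(\varepsilon)$, uniformly for nearby initial points. The strategy for the next arc is then attached to every leaf.

*Arcs of $\pm\hat Z$.* For $+\hat Z$, always offer $I=[1:m+1]$ and $J=[-m-1:-1]$, and stop once $\varepsilon A_r\ge t$. This takes $\mathcal O(\varepsilon^{-1})$ moves. Each differs from a step of the flow by $\mathcal O(\varepsilon^2)$, so the discrete Gronwall inequality gives $p_r=\exp(\varepsilon A_r\hat Z)p_0+\mathcal O(\varepsilon)$. For $-\hat Z$, exchange $I$ and $J$.

*Arcs of $\pm\hat Z'$.* For a unit vector $\ell\in\mathbb R^2$, sort the $2m+3$ numbers $\ell^\top\gamma_i$. No three points of a parabola are collinear, so the numbers in positions $m+1$ and $m+3$ differ. By continuity and compactness, they differ by at least some $\kappa>0$ independent of $\ell$. If $I$ and $J$ index the $m+1$ largest and the $m+1$ smallest numbers, then
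$$\ell^\top(\gamma_i-\gamma_j)\ge\kappa\qquad\text{for all }i\in I,\ j\in J. \tag{9}$$
Let $E_r=(0,\pm r\kappa/2)-(A_r,B_r)$. Offer the sets belonging to $\ell=E_r/\|E_r\|$, with arbitrary $\ell$ if $E_r=0$. If $M$ bounds the increments of $E_r$, then (9) gives
$$\|E_{r+1}\|^2\le\|E_r\|^2-\kappa\|E_r\|+M^2 .$$
Thus, $\|E_r\|\le M^2/\kappa+M$ on every branch, that is, $A_r=\mathcal O(1)$ and $B_r=\pm r\kappa/2+\mathcal O(1)$.

Stop after $\lceil2t/(\kappa\varepsilon^2)\rceil$ moves. Since $A_r$ is bounded, (8) shows that $\bar p_r=\exp(-\varepsilon A_r\hat Z)p_r$ satisfies
$$\bar p_{r+1}=\exp(\varepsilon^2b\hat Z')\bar p_r+\mathcal O(\varepsilon^3).$$
The flow steps have Lipschitz constants $1+\mathcal O(\varepsilon^2)$. The discrete Gronwall inequality therefore gives $p_r=\exp(\varepsilon^2B_r\hat Z')p_0+\mathcal O(\varepsilon)$. $\square$

### A.3 An a priori estimate

Let $K\subset\Omega$ be compact and convex with nonempty interior. A *contracting family* for $K$ consists of finitely many strategies, closed balls $D_a$, and closed sets $\Theta_a$ of unit vectors, subject to two conditions:

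- The interiors of the sets $D_a\times\Theta_a$ in $\mathbb R^n\times\mathbb S^{n-1}$ cover $K\times\mathbb S^{n-1}$.
- For $(x,v)\in D_a\times\Theta_a$, all nodes of the $a$-th strategy satisfy $w(x)\in\Omega$, and all leaves satisfy $w(x)\in\operatorname{int}K$ and $\|Dw(x)v\|<1/2$.

Let $\mathcal TY$ collect the residuals of (7) on the sets $D_a\cap K$. This linear operator depends on the plant only through the maps $F_i|_\Omega$, and $\mathcal Tq=0$.

We denote $W^{s,\infty}$ norms by $\|\cdot\|_s$. A bounded sequence in $W^{s,\infty}(K)$ has a subsequence that converges in $C^{s-1}(K)$, and its limit belongs to $W^{s,\infty}(K)$.

**Lemma A.3.** *For a contracting family and every sufficiently large $s$, there is $C$ such that*
$$\|Y\|_s\le C\big(\|\mathcal TY\|_s+\|Y\|_{L^2(K)}\big)\qquad\text{for all }Y\in W^{s,\infty}(K). \tag{10}$$
*The estimate is uniform over all plants whose maps $F_i$ are sufficiently close to the given ones in $C^{s+1}(\Omega)$. In particular, $\ker\mathcal T$ is finite-dimensional.*

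**PROOF.** Let
$$|Y|_s=\operatorname*{ess\,sup}_{x\in K}\ \max_{\|v\|=1}\|D^sY(x)[v,\dots,v]\| .$$
By polarization, $|Y|_s+\|Y\|_{s-1}$ is equivalent to $\|Y\|_s$. Let $\Lambda$ be a strict upper bound for $\sum_{w\text{ leaf}}\|Dw(x)^{-1}\|\|C_w\|$ over all $a$ and $x\in D_a$. It does not depend on $s$.

Differentiate the residual of (7) $s$ times in a direction $v\in\Theta_a$. In the sum over the leaves, the only terms with $s$ derivatives of $Y$ are
$$Dw(x)^{-1}\,D^sY(w(x))[Dw(x)v,\dots,Dw(x)v]\,C_w .$$
The other terms contain at most $s-1$ derivatives of $Y$ and at most $s+1$ derivatives of $w$. Hence,
$$|Y|_s\le\Lambda2^{-s}|Y|_s+C_s\big(\|Y\|_{s-1}+\|\mathcal TY\|_s\big).$$
For $2^s\ge2\Lambda$, the first term is absorbed by the left-hand side. The interpolation inequality $\|Y\|_{s-1}\le\delta\|Y\|_s+C_\delta\|Y\|_{L^2}$ then gives (10). All bounds used persist under small $C^{s+1}$ changes of the maps. Finally, (10) makes the $L^2$ unit ball of $\ker\mathcal T$ precompact. $\square$

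### A.4 Removing spurious solutions

Fix a regular plant $\bar q$. We first make some choices that do not depend on $\varepsilon$.

Take a relatively compact flow box of $f$ around $x_0$. By (R3), it carries a smooth function $\zeta$ with $D\zeta\,f=0$ and $D\zeta\,Z=2$ at $x_0$. On the box, $|D\zeta\,\bar q_j|\le C_0\varepsilon$ for all $j$ and small $\varepsilon$. Choose $0<t_0<\min\{T,1/(4C_0)\}$ such that the trajectory of $x_0$ stays in the box up to time $t_0$.

Next, choose an open ball $B$ around $x_0$ with $\overline B\subset\operatorname{int}\mathbb X$. We take it so small that the spanning property (R1), $f\wedge g_1\ne0$, and $D\zeta\,Z>3/2$ hold on $\overline B$. By (R3), we may also require that $\phi^0_t(\overline B)$ lies in the box for $t\le t_0$ and misses $\overline B$ for $t_0\le t\le T$.

Let $x_1=\exp(t_1Z)x_0$, where $t_1>0$ is so small that the connecting arc lies in $B$. Choose balls $B_1\Subset B_2\Subset B$ around $x_1$ with $\zeta>\zeta(x_0)+t_1$ on $B_2$. Finally, take a small ball $B_0$ around $x_0$ on which $\zeta<\zeta(x_0)+t_1/2$. Let $2B_0$ be the concentric ball of twice the radius.

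If $B_0$ is small enough, the following properties hold for all sufficiently small $\varepsilon<t_1$.

- **(P1)** There is a contracting family for $\mathbb X$ whose leaves lie in $B_0$.
- **(P2)** There is a contracting family for $\overline{B_1}$ whose nodes lie in $B_2$.
- **(P3)** Some strategy using only pairs $i>j$ leads from $\overline{2B_0}$ into $B_1$, with all nodes in $B$.
- **(P4)** We have $h_{ij}(\overline{B_0})\subset2B_0$ and $h_{ij}(\overline B)\subset\operatorname{int}\mathbb X$. For $i>j$, moreover, $\zeta\circ h_{ij}>\zeta+\varepsilon$ and $q_i\wedge q_j\ne0$ on $\overline B$.
- **(P5)** For $x\in\overline B$, the trajectory $\phi^j_t(x)$, $t\in[0,T]$, meets $\overline B$ only at times $t<t_0$. Up to $t_0$, its first flow-box coordinate has positive derivative, and $\zeta$ changes by less than $\varepsilon/4$.

Indeed, (P1) and (P2) follow from (R2), Chow's theorem, Lemma A.2, and compactness, by steering each unit tangent vector to one of length $1/4$ at $x_0$ or $x_1$. Property (P3) follows from the last statement of Lemma A.2. Property (P4) follows from (8) and $q_i-q_j=\varepsilon(i-j)g_1+\mathcal O(\varepsilon^3)$. Property (P5) follows from the choice of $t_0$ and $B$.

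Fix such an $\varepsilon$, the strategies, and an $s\ge3$ for which Lemma A.3 applies to both families. Properties (P1)–(P5) and the two estimates persist in an open neighborhood $\mathcal N$ of $\bar q$. For $q\in\mathcal N$, let $\mathcal T_q$ act on $W^{s,\infty}(\mathbb X)$ and collect the residuals of the family in (P1), together with those of all relations (3) on $B$. Then (10) holds for $\mathcal T_q$, and $\mathcal T_qq=0$.

**Lemma A.4.** *The plants with $\ker\mathcal T_q=\mathbb Rq|_{\mathbb X}$ and $\operatorname{div}f(0)\ne0$ are open and dense in $\mathcal N$.*

**PROOF.** *Part I: Semicontinuity.* Let $q^\nu\to q$. By (10), any $L^2$-orthonormal systems of fixed size in $\ker\mathcal T_{q^\nu}$ converge in $C^{s-1}$, along a subsequence, to an orthonormal system in $\ker\mathcal T_q$. Thus, the dimension of the kernel is upper semicontinuous, which proves openness. If the dimensions are equal, every $Y\in\ker\mathcal T_q$ is a $C^{s-1}$ limit of elements of $\ker\mathcal T_{q^\nu}$ along this subsequence.

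For density, take any nonempty open subset of $\mathcal N$. After shrinking it, we may assume that all its plants have $\operatorname{div}f(0)\ne0$ and that their fields $f,g_1,\dots,g_m$ are linearly independent over $\mathbb R$ on $B_0$. Choose $q$ in this set with minimal kernel dimension. The dimension is then constant near $q$. Let $Y\in\ker\mathcal T_q$. We claim that
$$j^1Y_k(x)\in\mathbb R\,j^1q_k(x)\qquad\text{for all }x\in B_0,\ k\in[0:m+1]. \tag{11}$$
Suppose that this fails for some $k$ and $x^*\in B_0$.

*Part II: A localized perturbation.* By (P4) and (P5), for small $t^*>0$ the point $p=\phi^k_{t^*}(x^*)$ is visited exactly once by the $k$-th trajectory of $x^*$ during $[0,T]$, and never by the other trajectories of $x^*$. Choose neighborhoods $P\subset B$ of $p$ and $N\subset B_0$ of $x^*$ so small that:

- $\zeta<\zeta(x^*)+\varepsilon/4$ on $P$, and $\zeta>\zeta(x^*)-\varepsilon/2$ on $N$;
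- trajectories from $N$ meet $P$ only under the input $u^k$, and only at times close to $t^*$.

Let $q^\theta$ arise from $q$ by replacing $f$ with $f+\theta\omega$, where $\omega$ is smooth and supported in $P$. Note that $0\notin B$, because $f$ does not vanish there. By (P5), all maps $F_j$ are unchanged on
$$G=\{x\in B\mid\zeta(x)>\zeta(x^*)+\varepsilon/2\}\supset B_2 .$$
On $N$, we have $F^\theta_j=F_j$ for $j\ne k$, whereas
$$F^\theta_k=F_k\circ\psi_\theta,\qquad\psi_\theta=\mathrm{id}+\theta W+\mathcal O(\theta^2),\qquad W=\int_0^T(\phi^k_t)^*\omega\,dt .$$
By Part I, there are $Y^\theta\in\ker\mathcal T_{q^\theta}$ with $Y^\theta\to Y$ in $C^2$ along a sequence $\theta\to0$.

*Part III: A finite-dimensional constraint.* Since $Y^\theta$ satisfies (3) on $B$ for the plant $q^\theta$, it satisfies the identities (7) of the strategies in (P2) and (P3). The strategies in (P2) stay in $G$. By (P4), so does the strategy in (P3) when started in $G\cap2B_0$. These identities therefore involve only unperturbed maps. By Lemma A.3, $Y^\theta|_{B_1}$ belongs to a finite-dimensional space that is independent of $\omega$ and $\theta$. By (P3), the same is true of $Y^\theta|_{G\cap2B_0}$.

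Let $J=[-m-1:-1]$. For $i\in[0:m+1]$, define on $N$, with the unperturbed maps,
$$R^\theta_i=\sum_{j\in J}c^J_{ij}\,h_{ij}^*Y^\theta_j .$$
Since $h_{ij}(N)\subset G\cap2B_0$, all these fields belong to one finite-dimensional space $\mathcal M$, independent of $\omega$ and $\theta$. On a fixed smaller neighborhood $N'\Subset N$ of $x^*$, relation (3) for $q^\theta$ reads
$$Y^\theta_i=R^\theta_i\quad(i\ne k),\qquad Y^\theta_k=\psi_\theta^*R^\theta_k .$$
But $Y^\theta_k$ is a linear combination of the $m+1$ fields $Y^\theta_i$ with $i\in[0:m+1]\setminus\{k\}$. Hence, $(\psi_\theta^*R^\theta_k-R^\theta_k)/\theta\in\mathcal M|_{N'}$. Since $R^\theta_k\to Y_k$ in $C^2$, we obtain
$$[W,Y_k]|_{N'}\in\mathcal M|_{N'}\qquad\text{for every }\omega. \tag{12}$$

*Part IV: Contradiction.* Use coordinates $(\xi_1,\xi')$ around the arc from $x^*$ to $p$ in which $q_k=\partial_{\xi_1}$ and $x^*=0$. Taking $\omega=\chi(\xi_1)W(\xi')$, with $\chi$ supported near $t^*$ and $\int\chi=1$, realizes on $N$ every field $W(\xi')$ supported near $\xi'=0$.

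At a point $x$ where (11) fails, either $DY_k(x)\ne0$ or $Y_k(x)$ has a nonzero $\xi'$-component. In the first case, a suitable locally constant $W$ gives $[W,Y_k](x)\ne0$. In the second case, a suitable locally affine $W$ vanishing at $x$ does. In both cases, the $\xi'$-support of $W$ can be arbitrarily small.

Since (11) fails on a neighborhood of $x^*$, we obtain infinitely many nonzero fields $[W,Y_k]|_{N'}$ with disjoint supports. This contradicts (12) and proves (11).

*Part V: Conclusion.* By (11) and $q_k\ne0$, we have $Y_k=\lambda_kq_k$ on $B_0$ with constants $\lambda_k$. Up to scaling, the $m+2$ vectors $(1,u^k)$ satisfy exactly one linear relation, and its coefficients $a_k$ are all nonzero. From $\sum_ka_kY_k=0$ and the independence of the columns of $q$, the numbers $a_k\lambda_k$ also form such a relation. Thus, all $\lambda_k$ equal some $\lambda$, and $Y-\lambda q$ vanishes on $B_0$. By (P1) and (7), it vanishes on $\mathbb X$. $\square$

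### A.5 Stability

**PROOF** (Theorem 3.1). Let $q$ be as in Lemma A.4, and let $Y_0$ denote the first column of $Y$. We first show that
$$\|Y\|_s\le C\big(\|\mathcal T_{\tilde q}Y\|_s+|\operatorname{div}Y_0(0)|\big) \tag{13}$$
for all $Y$ and all $\tilde q\in\mathcal P$ with sufficiently small $\operatorname{dist}_{s+1}(q,\tilde q)$. The operator $\mathcal T_{\tilde q}$ is defined for these plants because it involves only their sampled maps.

If (13) fails, there are $q^\nu$ with $\operatorname{dist}_{s+1}(q,q^\nu)\to0$ and $Y^\nu$ with $\|Y^\nu\|_s=1$ for which the bracket in (13) tends to zero. By (10), a subsequence of $Y^\nu$ converges in $C^{s-1}$ to a nonzero $Y\in\ker\mathcal T_q$ with $\operatorname{div}Y_0(0)=0$. This contradicts the choice of $q$.

Now apply (13) to $Y=q-\tilde q$. Then $\mathcal T_{\tilde q}Y=(\mathcal T_{\tilde q}-\mathcal T_q)q$. Each map $w$ is a fixed finite composition of the $F_i$ and their inverses. As the $F_i$ are smooth, $\|\tilde w-w\|_{C^{s+1}}\le C\operatorname{dist}_{s+1}(q,\tilde q)$. As $q$ is smooth, $\|(\mathcal T_{\tilde q}-\mathcal T_q)q\|_s$ obeys a bound of the same form. By (4), so does $|\operatorname{div}Y_0(0)|$. This proves (2).

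Let $\mathcal G_\varepsilon$ be the interior of the set of plants that are stably determined by $S_\varepsilon$. We have shown that every regular plant lies in the closure of $\mathcal G_\varepsilon$ for all sufficiently small $\varepsilon$. By Lemma A.1, the open set $\bigcup_\varepsilon\mathcal G_\varepsilon$ is dense, which is (i). The boundary of each $\mathcal G_\varepsilon$ is nowhere dense. Removing these boundaries for all rational $\varepsilon$ from the set of regular plants leaves a residual set with property (ii). $\square$

## Appendix B. Proof of Lemma A.1

Generic pairs of vector fields are bracket generating (Lobry, 1972). We adapt this fact to $Z$ and $Z'$, which depend nonlocally on the plant.

**PROOF.** *Part I: Openness.* Condition (R3) is open, and the spanning property (R1) persists on a fixed ball around $x_0$. By compactness, finitely many sequences of flows steer all points of $\mathbb X$ into this ball within $\Omega$. This also persists, and Chow's theorem gives (R2) for nearby plants.

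*Part II: Choice of the drift.* By the Kupka–Smale theorem (see Peixoto, 1967, for open manifolds), the smooth vector fields whose equilibria and closed orbits are all hyperbolic are dense. Such a field has countably many equilibria and closed orbits. To retain $f(0)=0$, we first make the origin hyperbolic, then approximate, and then translate the nearby equilibrium back to the origin. After multiplication by a constant close to one, $T$ is not a period of any closed orbit. Then $F_0(x)=x$ holds only at equilibria.

Fix this $f$, write $\phi_t=\phi^0_t$, and choose $x_0\in\operatorname{int}\mathbb X$ that is neither an equilibrium nor on a closed orbit. It remains to show that the plant is regular for a dense set of fields $g=g_1$.

*Part III: Variations.* With $g_t=\phi_t^*g$, variation of constants gives
$$Z=\int_0^Tg_t\,dt,\qquad Z'=\int_0^T\!\!\int_0^t[g_\sigma,g_t]\,d\sigma\,dt .$$
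Vary $g$ in the direction $[W,f]$, where $W$ is compactly supported. Then $g_t$ varies by $-\frac{d}{dt}\phi_t^*W$. Near every $x$ with $F_0(x)\notin\operatorname{supp}W$, the first variations are therefore
$$\dot Z=W,\qquad\dot Z'=[W,Z]-2\int_0^T\phi_t^*[W,g]\,dt . \tag{14}$$

We use the following elementary form of transversality. Let $H(g,\mu)\in\mathbb R^L$ be smooth, where $\mu$ ranges over a manifold of dimension less than $L$. Call a zero of $H$ *submersive* if the derivative with respect to $g$ is onto. Then, for a residual set of $g$, the map $H(g,\cdot)$ has no submersive zero.

To see this, choose near a submersive zero $L$ directions in which the derivative is invertible. On each $L$-dimensional affine space parallel to these directions, the nearby zeros $(g,\mu)$ form a manifold of dimension less than $L$. Its projection to that affine space is a null set. Restricting $\mu$ to a small compact neighborhood and $g$ to a small closed one thus gives a closed, nowhere dense set of exceptional $g$. Countably many such neighborhoods cover all submersive zeros.

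*Part IV: Generic properties.* Each of the following holds for a residual set of $g$.

(a) *Condition (R3) holds, and $Z\ne0$ at all equilibria in $\Omega$.* At an equilibrium $x$, we have $Z(x)=\int_0^Te^{-tDf(x)}dt\,g(x)$, and the matrix is invertible by hyperbolicity. At $x_0$, both $g(x_0)$ and $Z(x_0)$ can be varied freely by (14). Thus, we exclude only countably many proper closed subspaces.

(b) *At every zero of $Z$, the matrix $DZ$ is invertible, $f\wedge g\ne0$, and the point is not on a closed orbit.* By (a), we may assume $f(x)\ne0$. Taking $W$ supported near $x$, we can vary $j^1Z(x)$ freely. We can also vary $(Z(x),g(x))$ freely, since $\dot g=Df\,W-DW\,f$. Apply transversality to:

- $Z(x)=0$ and $DZ(x)v=0$ with $\|v\|=1$, which are $2n$ equations in $2n-1$ unknowns;
- $Z(x)=0$ and $g(x)=\lambda f(x)$, which are $2n$ equations in $n+1$ unknowns;
- $Z(x)=0$ with $x$ on a given closed orbit, which are $n$ equations in one unknown.

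(c) *The fields $Z$ and $Z'$ have no common zero.* Let $x$ be a zero of $Z$ as in (b). Take $W$ supported near $\phi_t(x)$ for a small $t>0$ and vanishing on the trajectory of $x$. Then $\dot Z(x)=0$ and
$$\dot Z'(x)=2\int_0^TD\phi_t(x)^{-1}(DW\,g)(\phi_t(x))\,dt .$$
The trajectory is injective, and $g$ is not tangent to it on the support of $W$. Hence, this integral can take any value. Together with (b), we can vary $(Z(x),Z'(x))$ freely, which gives $2n$ equations in $n$ unknowns.

(d) *The spanning property (R1) holds at every $x\in\Omega$ with $f(x)\ne0$ and $Z(x)\ne0$.* Let $U_l=\operatorname{ad}_Z^lZ'$, and take $W=W_1((\cdot-x)/\delta)$ with $W_1$ compactly supported. By (14), $\dot U_l$ is the sum of three parts:

- the term $-\operatorname{ad}_Z^{l+1}W$;
- terms with at most $l$ derivatives of $W$;
- integrals of at most $l+1$ derivatives of $W$ over a set of times of measure $\mathcal O(\delta)$.

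Consequently, as $\delta\to0$,
$$\big(\delta^{l+1}\dot U_l(x),\ \delta^{l+2}D\dot U_l(x)\big)\to-j^1\big(\partial_{Z(x)}^{\,l+1}W_1\big)(0).$$
For distinct even $l$, these limits involve derivatives of distinct orders and can be prescribed independently. Thus, the jets $j^1U_l(x)$ for any $L$ even values of $l$ can be varied freely. If they do not span, some unit covector annihilates all of them. These are $L$ equations in $n^2+2n-1$ unknowns, and we take $L=n^2+2n$.

*Part V: Conclusion.* Let $g$ satisfy (a)–(d). Then (R1) and (R3) hold. The set $\Sigma$ of points of $\Omega$ at which $f$ or $Z$ vanishes is countable and relatively closed. Since $n\ge2$, the open set $\Omega\setminus\Sigma$ is connected. By (d) and Chow's theorem, all its points are joined to $x_0$ by paths. By (a) and (c), every point of $\Sigma$ starts a nonconstant trajectory of $Z$ or $Z'$, which must meet $\Omega\setminus\Sigma$. This proves (R2). $\square$

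## Appendix C. Proof of Theorem 3.2

**PROOF.** *Part I: The open set of plants.* There is $c=c(m)\in(0,1]$ such that any $2m+2$ points $u^i\in\mathbb R^m$ admit a unit vector $\nu$ with
$$|\nu^\top(u^i-u^j)|\ge c\|u^i-u^j\|\qquad\text{for all }i,j .$$
For $m=1$, this is clear. For $m\ge2$, each pair excludes a part of the sphere whose measure tends to zero with $c$. Put $\delta=c/100$, and rescale time so that $\Delta t=1$.

Choose affine coordinates $(\xi,z)\in\mathbb R\times\mathbb R^{n-1}$ centered at $x^*$ whose last axis passes through the equilibrium. By scaling the coordinates, we place the equilibrium outside $Q=[-3,3]^n$ and $\overline\Omega$ within distance $\delta$ of the last axis. We identify $\mathbb R^m$ with the first $m$ coordinates of $z$. Since $n\ge m+2$, these do not include the last one.

Take a compactly supported reference plant that equals
$$\dot\xi=1,\qquad\dot z=\kappa u$$
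on $Q$, where $\kappa>0$ satisfies $\kappa\|u\|<\delta/2$ on $\mathbb U$. For a nearby plant and $y=(\xi,z)$ with $|\xi|,\|z\|\le2$, let $\pi_u(y)$ be the $z$-coordinate at which the orbit of $q_u$ through $y$ crosses $\xi=1/2$ within $Q$. We call it the *label* of this orbit. For the reference plant, $\pi_u(y)=z+(\frac12-\xi)\kappa u$.

Let $\mathcal O$ be an open neighborhood of the reference plant such that, for all $u\in\mathbb U$, we have $\|q_u-\partial_\xi\|<\delta$ on $Q$ and $\partial_u\pi_u$ is within $\delta\kappa$ of its reference value.

*Part II: The geometry of the labels.* Fix $q\in\mathcal O$ and the inputs, and choose $\nu$ as above. Let $I$ and $J$ index the $m+1$ largest and the $m+1$ smallest values of $\nu^\top u^i$. Define the start and end zones
$$Q_0=\{|\xi|<\tfrac14,\ \|z\|<1\},\qquad Q_1=\{|\xi-1|<\tfrac14,\ \|z\|<1\}.$$
Integrating $\partial_u\pi_u$ from $u^j$ to $u^i$ and using $\delta<c/12$, we find $\rho>0$ such that, for $i\in I$ and $j\in J$,
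$$\pi_i-\pi_j\in\mathcal C\ \text{ on }Q_0,\qquad\pi_j-\pi_i\in\mathcal C\ \text{ on }Q_1, \tag{15}$$
where
$$\mathcal C=\{v\in\mathbb R^{n-1}\mid\nu^\top v>\tfrac c2\|v\|,\ \nu^\top v>\rho\}.$$
The set $\mathcal C$ is open and closed under addition. Moreover, every $x\in\overline\Omega$ with $\|z\|\le2$ satisfies
$$\|\pi_i(x)-z\|\le\delta,\qquad|\nu^\top\pi_i(x)|\le2\delta \tag{16}$$
for all inputs. This covers all $x\in\overline\Omega$ whose trajectory meets $Q_0\cup Q_1$ within time one. Labels always refer to the plant $q$.

*Part III: One repair step.* Let $q^\theta$ be plants with $q^\theta\to q$ as $\theta\to0$. A *defect of type $i$* is a point $x\in\Omega$ with $F^\theta_i(x)\ne F_i(x)$. Let $A$ be $I$ or $J$. For $i\in A$, let $K_i\subset\overline\Omega\cap\{\|z\|\le1/2\}$ be compact and independent of $\theta$. We can remove the defects of type $i$ in $K_i$, for all $i\in A$, in either of two ways.

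- *Repair at the start.* Let $\chi_i$ be a cutoff that equals one near $K_i$ and is supported in a small neighborhood of $K_i$ in $Q_0$. Put
$$H_i=\mathrm{id}+\chi_i\cdot\big((F^\theta_i)^{-1}F_i-\mathrm{id}\big)$$
and replace $q^\theta_i$ by $H_i^*q^\theta_i$. A trajectory that ends in $Q_0$ starts at $\xi<-1/2$, so the new sampled map on $\Omega$ is $F^\theta_iH_i$.

- *Repair at the end.* Let $\chi_i$ equal one near $F_i(K_i)$ and be supported in a small neighborhood of this set in $Q_1$. Put
$$H_i=\mathrm{id}+\chi_i\cdot\big(F_i(F^\theta_i)^{-1}-\mathrm{id}\big)$$
and replace $q^\theta_i$ by $(H_i^{-1})^*q^\theta_i$. Since $Q_1$ misses $\Omega$, the new sampled map on $\Omega$ is $H_iF^\theta_i$.

In both cases, $H_i\to\mathrm{id}$ in $C^\infty$, so $H_i$ is a diffeomorphism for small $\theta$. The defects of type $i$ in $K_i$ disappear, and no new defect of type $i$ appears.

By general position, the $m+1$ new fields with $i\in A$ define a unique plant. It again tends to $q$ as $\theta\to0$, and it differs from the previous plant only on the supports of the $\chi_i$.

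For $j\notin A$, new defects of type $j$ can arise only where the trajectory meets these supports. For small $\theta$, they lie in the compact set $K'_j$ of points of $\overline\Omega$ whose $q_j$-trajectory meets a slightly larger closed neighborhood of the supports. If the neighborhoods are small enough, (15) and the openness of $\mathcal C$ give
$$\pi_j(K'_j)\subset\bigcup_{i\in A}\pi_i(K_i)\pm\mathcal C . \tag{17}$$
The sign is $+$ if $I$ is repaired at the end or $J$ at the start. It is $-$ in the other two cases.

*Part IV: Moving the defects out of $\Omega$.* Start with $q^\theta=q+\theta Y$, where $Y$ is smooth, $Y(x^*)\ne0$, and $Y$ is supported in a small ball around $x^*$. If the ball is small enough, the initial defects of each type $i$ lie in a compact set whose labels are within $\min\{\delta,\rho\}$ of $\pi_i(x^*)$.

Repair the initial defects of the types in $I$ at the end. Repair the resulting new defects of the types in $J$ at the start, the next ones at the end, and so on. By (17), the labels advance by an element of $\mathcal C$ in each step. By (16), their total advance in the direction $\nu$ is at most $4\delta$. Thus, no new defects appear after finitely many steps. The total displacement is at most $8\delta/c=0.08$, so all sets involved stay in $\{\|z\|\le1/2\}$, as Part III requires.

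In this sequence, a repair at the start concerns a type $j\in J$ at points $x$ with
$$\nu^\top\pi_j(x)>\min_{i\in I}\nu^\top\pi_i(x^*)>\nu^\top\pi_j(x^*).$$
Its cutoffs can therefore be chosen to vanish near $x^*$.

Only the initial defects of the types in $J$ may remain. Repair them at the end, the resulting ones at the start, and so on. Now the labels move by elements of $-\mathcal C$. By the same argument, this sequence terminates and leaves the plant unchanged near $x^*$.

The number of steps and all cutoffs are independent of $\theta$. For every small $\theta\ne0$, we thus obtain $\tilde q\in\mathcal P$ without defects and with $\tilde q(x^*)=q(x^*)+\theta Y(x^*)$. Moreover, $\tilde q\to q$ as $\theta\to0$. $\square$

## References

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1–8.

Cho, Y., Sowers, R. (2026). Koopman representations for non-vanishing time intervals: An optimization approach and sampling effects. arXiv:2604.11715.

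Chow, W.-L. (1939). Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Math. Ann.* 117, 98–105.

Hansen, L. P., Scheinkman, J. A. (1995). Back to the future: Generating moment implications for continuous-time Markov processes. *Econometrica* 63, 767–804.

Jakubczyk, B., Sontag, E. D. (1990). Controllability of nonlinear discrete-time systems: A Lie-algebraic approach. *SIAM J. Control Optim.* 28, 1–33.

Kopell, N. (1970). Commuting diffeomorphisms. *Proc. Sympos. Pure Math.* 14, 165–184.

Lobry, C. (1972). Une propriété générique des couples de champs de vecteurs. *Czechoslovak Math. J.* 22, 230–237.

Mauroy, A., Gonçalves, J. (2020). Koopman-based lifting techniques for nonlinear systems identification. *IEEE Trans. Automat. Control* 65, 2550–2565.

Meng, Y., Zhou, R., Ornik, M., Liu, J. (2024). Resolvent-type data-driven learning of generators for unknown continuous-time dynamical systems. arXiv:2411.00923.

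Peitz, S., Otto, S. E., Rowley, C. W. (2020). Data-driven model predictive control using interpolated Koopman generators. *SIAM J. Appl. Dyn. Syst.* 19, 2162–2193.

Peixoto, M. M. (1967). On an approximation theorem of Kupka and Smale. *J. Differential Equations* 3, 214–227.

Smith, K. T., Solmon, D. C., Wagner, S. L. (1977). Practical and mathematical aspects of the problem of reconstructing objects from radiographs. *Bull. Amer. Math. Soc.* 83, 1227–1270.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 553–583.

Sontag, E. D., Wang, Y., Megretski, A. (2009). Input classes for identifiability of bilinear systems. *IEEE Trans. Automat. Control* 54, 195–207.

Sternberg, S. (1957). Local contractions and a theorem of Poincaré. *Amer. J. Math.* 79, 809–824.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.

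Strässer, R., Schaller, M., Worthmann, K., Berberich, J., Allgöwer, F. (2024). SafEDMD: A Koopman-based data-driven controller design framework for nonlinear dynamical systems. arXiv:2402.03145.

Strässer, R., Schaller, M., Worthmann, K., Berberich, J., Allgöwer, F. (2025a). Koopman-based feedback design with stability guarantees. *IEEE Trans. Automat. Control* 70, 355–370.

Strässer, R., Worthmann, K., Mezić, I., Berberich, J., Schaller, M., Allgöwer, F. (2025b). An overview of Koopman-based control: From error bounds to closed-loop guarantees. arXiv:2509.02839.

Williams, M. O., Kevrekidis, I. G., Rowley, C. W. (2015). A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition. *J. Nonlinear Sci.* 25, 1307–1346.

Zeng, Z., Yue, Z., Mauroy, A., Gonçalves, J., Yuan, Y. (2022). A sampling theorem for exact identification of continuous-time nonlinear dynamical systems. arXiv:2204.14021.
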